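\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[hmargin=3cm,vmargin=3.2cm]{geometry}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathsf F}}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\hth}{\hat\theta}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nor}{\mathbf N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
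\newtheorem{algorithm}{Algorithm}
\newtheorem*{assumption}{Assumption H}

\begin{document}

\title[Precision Matrices with Small Monte Carlo Batches]
{Stochastic Computation of Regularized Precision Matrices with Nearly Minimal Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Graphical lasso, stochastic proximal gradient, Monte Carlo batch size, positive definiteness}

\begin{abstract}
We study the stochastic proximal gradient algorithm of Atchad\'e, Mazumder and Chen for the elastic-net regularized Gaussian likelihood. At iteration $k$ it replaces the inverse of a $p\times p$ matrix by an average over $N_k$ Gaussian draws. The existing guarantee that the iterates stay positive definite and converge needs $N_k$ of order $p^2\log p$ and $\sum_k N_k^{-1}<\infty$, although the algorithm is designed for $N_k<p$. We prove such a guarantee with far smaller batches, for the same algorithm and the same step-sizes. For the graphical lasso with sample covariance $S$ and step-size $\gamma$, order $\gamma\fro{S}^2+\log(pk)$ draws preserve positive definiteness. For a correlation matrix and penalty $\lambda$ this is $O(\lambda^{-1}+\log(pk))$. The bound is nearly optimal on every instance: with at most $\gamma\fro{S}^2/(64\log(ep))$ draws, positive definiteness is surely lost even when the algorithm starts at the solution. Convergence needs only $N_k/\log k\to\infty$, and one draw per iteration is enough with slowly decreasing step-sizes. We also give a finite-time error bound that assumes nothing about the trajectory.
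\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $S$ be the $p\times p$ sample covariance matrix of centered Gaussian data. When $p$ is large, the precision matrix (the inverse covariance matrix) of the data is commonly estimated by solving
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{\theta\in\M_+}\;\; \underbrace{-\log\det\theta+\Tr(\theta S)}_{f(\theta)}
+\underbrace{\lambda\sum_{i,j}\Big(\alpha|\theta_{ij}|+\frac{1-\alpha}{2}\theta_{ij}^2\Big)}_{g(\theta)} .
\end{equation}
Here $\M_+$ is the cone of positive definite matrices, $\lambda>0$ and $\alpha\in[0,1]$. The case $\alpha=1$ is the Graphical Lasso, or \textsc{Glasso} \citep{YL07,BGA08,FHT08}, and $\alpha=0$ is ridge regularization. In what follows $S$ may be any positive semidefinite matrix. The objective is strictly convex with compact sublevel sets, and we write $\hth$ for its minimizer.

\subsubsection*{Replacing the inverse by Gaussian draws}
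A gradient method for Problem~\eqref{eq:prob} has to invert its current iterate, because $\nabla f(\theta)=S-\theta^{-1}$. \citet{AMC15} proposed to simulate instead. Given $\theta_{k-1}\in\M_+$, a step-size $\gamma_k$ and a batch size $N_k$, they draw $z_1,\dots,z_{N_k}$ independently from $\Nor(0,\theta_{k-1}^{-1})$ and set
\begin{equation}\label{eq:iter}
\Sigma_k=\frac1{N_k}\sum_{i=1}^{N_k}z_iz_i',\qquad
\theta_k=\Prox_{\gamma_k}\big(\theta_{k-1}-\gamma_k(S-\Sigma_k)\big).
\end{equation}
The map $\Prox_\gamma$ is the proximal map of $\gamma g$ on the space of all symmetric matrices. It thresholds and rescales each entry. Nothing in \eqref{eq:iter} forces $\theta_k$ to be positive definite, and if it is not, the next batch cannot be drawn.

\subsubsection*{How large must the batch be?}
The main result of \citet[Theorem~6]{AMC15} concerns a small constant step-size. It states that the iterates stay in $\M_+$, with a fixed lower bound on their spectrum, with probability at least
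\begin{equation}\label{eq:old}
1-4p^2\sum_{k}e^{-cN_k},\qquad c=\min\big\{1,\epsilon^2\ell_\star(\epsilon)^2/16\big\},
\end{equation}
and that they then converge to $\hth$ if $\sum_kN_k^{-1}<\infty$. In \eqref{eq:old}, $\epsilon>0$ is a free parameter, and $\ell_\star(\epsilon)$ is the spectral lower bound, which is at most $1/(\epsilon p)$. Hence $c\le 1/(16p^2)$, and \eqref{eq:old} is positive only if every $N_k$ exceeds $16p^2\log(4p^2)$. Sampling, however, is cheaper than inverting only when $N_k<p$, and the experiments in that paper start from about thirty draws in dimension $10^4$. Our aim is to find how many draws are really needed.

\subsection{Organization of the paper}
Section~\ref{sec:outline} summarizes the results. Section~\ref{sec:main} contains the main theorem and the error bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:corr} specializes to correlation matrices. Proofs are in Section~\ref{sec:proofs}. The appendix discusses related work and proves three technical lemmas.

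\section{Outline of the results and contributions}\label{sec:outline}

\subsubsection*{Positive definiteness with small batches}
The proof of \eqref{eq:old} asks each $\Sigma_k$ to be close to $\theta_{k-1}^{-1}$. A better concentration inequality cannot take that argument below $N_k=p$, where $\Sigma_k$ becomes singular. We bound instead the accumulated matrices $\sum_i\gamma_i\Sigma_i$, and only from below. The price of such a bound turns out to be $\fro{\theta_k^{-1}}^2$, with no factor of the dimension. The same bound controls every eigenvalue of $\theta_k$ from below, hence also $\fro{\theta_k^{-1}}$, and this closes an induction.

The outcome is Theorem~\ref{thm:main}. For \textsc{Glasso} with the usual diagonal initialization, it needs $N_k$ of order $\gamma_k\fro{S}^2+\log(pk)$, and $\gamma_k\fro{S}^2$ is at most the stable rank $\fro{S}^2/\|S\|_2^2$. For general $\alpha$ and $\theta_0$ it never needs more than order $p+\log k$. It allows variable step-sizes, and with them the choice $N_k\equiv1$.

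\subsubsection*{Convergence and rates}
Theorem~\ref{thm:main} also replaces the condition $\sum_kN_k^{-1}<\infty$ by $N_k/(\gamma_k\log k)\to\infty$. The error bound of \citet[Theorem~7]{AMC15} holds until the spectrum of the iterates leaves a prescribed interval. To express it in terms of $\hth$, those authors assume that from some fixed time on the spectrum almost surely stays in an interval around that of $\hth$. Theorem~\ref{thm:rate} gives a bound in terms of $\lmax(\hth)$ and $\Tr(\hth^{-1})$ without any such assumption.

\subsubsection*{Lower bounds}
On every instance of \textsc{Glasso}, the batch size in Theorem~\ref{thm:main} is optimal up to a logarithmic factor (Theorem~\ref{thm:lower}). The exponent in our probability bound has the right order, and for monotone schedules our growth condition is necessary (Proposition~\ref{prop:lower}).

\smallskip
These results concern the number of draws that \eqref{eq:iter} needs. We do not claim that the algorithm outperforms the best deterministic solvers. Our numerical constants are explicit but large, and we have not tried to optimize them.

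\subsection{Notation}
We write $\M$ for the symmetric $p\times p$ matrices, with the trace inner product, the Frobenius norm $\fro{\cdot}$, the spectral norm $\|\cdot\|_2$ and the semidefinite order $\succeq$. Put
\[
\lambda_1\eqdef\alpha\lambda,\qquad \lambda_2\eqdef(1-\alpha)\lambda,\qquad \mu\eqdef\|S\|_2+\lambda_1p,
\]
and let $\ell_\star$ be the positive root of $\lambda_2x^2+\mu x=1$. Thus $\max(\mu,\sqrt{\lambda_2})\le1/\ell_\star$.

The matrix $\theta_0\in\M_+$, the step-sizes $\gamma_k>0$ and the integers $N_k\ge1$ are deterministic. The process \eqref{eq:iter} is stopped when it leaves $\M_+$, and $\F_k$ is generated by the draws of the first $k$ iterations. We abbreviate
\begin{gather*}
W_k\eqdef\theta_k^{-1},\qquad r_k\eqdef\fro{\theta_k-\hth},\qquad \Gamma_k\eqdef\gamma_1+\dots+\gamma_k,\\
\hat W\eqdef\hth^{-1},\qquad \hpsi\eqdef\lmax(\hth),\qquad \hat t\eqdef\Tr(\hat W).
\end{gather*}
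The optimality conditions of Problem~\eqref{eq:prob} and of the proximal map read
\begin{align}
\hat W&=S+\lambda_1\hat Z+\lambda_2\hth,\label{eq:kkt}\\
\theta_k&=\theta_{k-1}+\gamma_k\big(\Sigma_k-S-\lambda_1Z_k-\lambda_2\theta_k\big).\label{eq:step}
\end{align}
Here $\hat Z,Z_k\in\M$ have entries in $[-1,1]$, which agree with the signs of the nonzero entries of $\hth$ and $\theta_k$ respectively. In particular, their Frobenius norms are at most $p$.

\section{Stochastic proximal gradient iterations with small batches}\label{sec:main}

We start with three bounds on the solution. The first is from \citet[Lemma~1]{AMC15}.

\begin{lemma}\label{lem:sol}
We have $\lmin(\hth)\ge\ell_\star$,
\[
\fro{\hat W}\le\fro{S}+\lambda_1p+\sqrt{\lambda_2p},\qquad\text{and}\qquad \hat t\le\Tr(S)+(\lambda_1+\sqrt{\lambda_2})\,p .
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:sol}.\end{proof}

Two quantities, both computable from the input, govern the analysis:
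\begin{equation}\label{eq:lK}
\ell\eqdef\min\{\ell_\star,\lmin(\theta_0)\},\qquad
K\eqdef\fro{S}+\fro{\theta_0^{-1}}+\lambda_1p\sqrt{\log(ep)}+\sqrt{\lambda_2p}.
\end{equation}
They define a set containing $\theta_0$ and $\hth$, and its exit time:
\[
\D\eqdef\Big\{\theta\in\M_+:\ \lmin(\theta)\ge\tfrac23\ell,\ \ \fro{\theta^{-1}}\le3K\Big\},\qquad
\tau\eqdef\inf\{k\ge0:\theta_k\notin\D\}.
\]

\begin{assumption}
There is a nondecreasing sequence $\{\beta_k,\,k\ge1\}$ with $\beta_1\ge10^6K^2$ such that $\gamma_k\le\ell^2$ and $N_k\ge\gamma_k\beta_k$ for all $k\ge1$.
\end{assumption}

The range $\gamma_k\le\ell^2$ includes the step-sizes for which \citet{GRRMW12} and \citet[Lemma~2]{AMC15} keep the \emph{deterministic} iteration in $\M_+$. It also includes the range $\gamma\le\ell_\star(\epsilon)^2$ used in the proof of \eqref{eq:old}.

The next lemma is the probabilistic core of the paper. For $x>0$, the tangent line of $y\mapsto1/y$ at $x$ gives $\theta^{-1}\succeq 2x^{-1}I-x^{-2}\theta$. The lemma says that the Monte Carlo estimates nearly satisfy this inequality once they are summed, at all scales $x\ge\ell$ and over all time horizons at once.

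\begin{lemma}\label{lem:key}
Suppose that Assumption H holds, and fix $j\ge0$. Outside an event of probability at most $2\exp(-10^{-4}\ell^2\beta_{j+1})$, for all integers $k$ with $j<k\le\tau$ and all $x\ge\ell$,
\begin{equation}\label{eq:key}
\sum_{i=j+1}^k\gamma_i\Sigma_i\ \succeq\ \sum_{i=j+1}^k\gamma_i\Big(\frac{23}{12x}I-\frac{\theta_{i-1}}{x^2}\Big)-\frac1{12}\big(\theta_j+xI\big).
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:key}.\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\{\theta_k,\,k\ge0\}$ be given by \eqref{eq:iter}, and suppose that Assumption H holds. Then for every $n\ge1$,
\begin{equation}\label{eq:main}
\PP[\tau\le n]\le2\sum_{k=1}^n\exp\big(-10^{-4}\ell^2\beta_k\big),
\end{equation}
and therefore $\PP[\tau=\infty]\ge1-2\sum_{k\ge1}\exp(-10^{-4}\ell^2\beta_k)$. If moreover $\sum_k\gamma_k=\infty$ and $\beta_k/\log k\to\infty$, then $\theta_k\to\hth$ almost surely on $\{\tau=\infty\}$.
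\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

\subsubsection*{Choice of the batch size}
Given $\delta\in(0,1)$, the sequence
\begin{equation}\label{eq:beta}
\beta_k=10^6K^2+10^4\ell^{-2}\log(4k^2/\delta)
\end{equation}
yields $\PP[\tau=\infty]\ge1-\delta$. Squaring the logarithm in \eqref{eq:beta} meets the growth condition as well. We note some consequences.

\medskip
$\bullet$ \emph{Worst case.} Since $\log(ep)\le p$, we have $K\le\sqrt p\,(\mu+\ell^{-1}+\sqrt{\lambda_2})\le3\sqrt p/\ell$. So \eqref{eq:beta} never asks for more than $O(p+\log(k/\delta))$ draws.

\medskip
$\bullet$ \emph{The Graphical Lasso.} Let $\alpha=1$, and let $\theta_0$ be the diagonal matrix of inverse sample variances. Then $\ell=\ell_\star=1/\mu$ and $\fro{\theta_0^{-1}}\le\fro S$, so that $\gamma_kK^2\le8\gamma_k\fro S^2+2\log(ep)$. The batch size required by \eqref{eq:beta} is
\[
N_k=O\Big(\gamma_k\fro S^2+\log\frac{epk}{\delta}\Big),\qquad\text{where}\quad \gamma_k\fro S^2\le\frac{\fro S^2}{(\|S\|_2+\lambda p)^2}\le\operatorname{rank}(S).
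\]

\medskip
$\bullet$ \emph{One draw per iteration.} Take $N_k\equiv1$ and $\gamma_k=1/\beta_k$, with the logarithm in \eqref{eq:beta} squared. Every $\Sigma_k$ then has rank one. Still, from any $\theta_0\in\M_+$, the iterates stay positive definite and converge to $\hth$ with probability at least $1-\delta$.

\subsection{Rate of convergence}
The first bound below has the form of \citet[Theorem~7]{AMC15}. The second involves no stopping time other than $\tau$, whose law is controlled by \eqref{eq:main}.

\begin{theorem}\label{thm:rate}
Suppose that Assumption H holds.
\begin{enumerate}[(a)]
\item For $\psi\ge\lmax(\theta_0)$, let $\tau_\psi=\tau\wedge\inf\{k:\lmax(\theta_k)>\psi\}$ and $\rho_i=1-\gamma_i/(3\psi\hpsi)$. Then
\[
\PE\big[\one_{\{\tau_\psi>k\}}\,r_k^2\big]\le r_0^2\prod_{i=1}^k\rho_i+4\hat t^{\,2}\sum_{j=1}^k\frac{\gamma_j^2}{N_j}\prod_{i=j+1}^k\rho_i .
\]
\item Let $0<\varepsilon\le\hpsi$ and $0\le j<k$ be such that $\Lambda\eqdef\Gamma_k-\Gamma_j-12\hpsi^2\log(\hpsi/\varepsilon)>0$. Then
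\begin{equation}\label{eq:rate}
\PP\big[\tau>k,\ r_k>\varepsilon\big]\le\frac{90\,\hpsi^2\hat t^{\,2}}{\varepsilon^2\beta_{j+1}}
+\frac{576\,\hpsi^2}{\Lambda^2}\Big(r_0^2+4\hat t^{\,2}\sum_{i=1}^j\frac{\gamma_i^2}{N_i}\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:rate}.\end{proof}

\subsubsection*{Consequences of Theorem~\ref{thm:rate}}
When the bound of \citet[Theorem~7]{AMC15} is combined with \eqref{eq:old}, the role of $4\hat t^{\,2}$ is played by $2(p+p^2)/\ell_\star(\epsilon)^2$. For \textsc{Glasso} that constant exceeds $2\lambda^2p^4$, whereas $\hat t=\Tr(S)+\lambda p$.

Theorems~\ref{thm:main} and~\ref{thm:rate} together give an unconditional guarantee. Fix $\gamma_i\equiv\gamma\le\ell^2$, $\delta\in(0,1)$, $\varepsilon\in(0,\hpsi]$, and an integer
\begin{equation}\label{eq:k}
k>\frac1\gamma\Big(\frac{24\,\hpsi\,r_0}{\sqrt\delta}+12\hpsi^2\log\frac{\hpsi}{\varepsilon}\Big).
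\end{equation}
Use a constant batch size
\begin{equation}\label{eq:N}
N\ge\gamma\max\Big\{10^6K^2,\ \ \frac{10^4}{\ell^2}\log\frac{2k}\delta,\ \ \frac{90\,\hpsi^2\hat t^{\,2}}{\delta\varepsilon^2}\Big\}.
\end{equation}
With $\beta_i\equiv N/\gamma$, $n=k$ and $j=0$, the right side of \eqref{eq:main} and each term of \eqref{eq:rate} are at most $\delta$. Hence
\begin{equation}\label{eq:uncond}
\PP\big[\theta_1,\dots,\theta_k\in\M_+\ \text{ and }\ \fro{\theta_k-\hth}\le\varepsilon\big]\ge1-3\delta .
\end{equation}

\subsection{The algorithm with restarts}
In practice one need not compute $K$. Algorithm~2 of \citet{AMC15} uses a sequence of step-sizes $\gamma^{(0)},\gamma^{(1)},\dots$ decreasing to zero, and starts again after each failure. We recall it with a fixed initial value $\theta_0\in\M_+$.

\begin{algorithm}\label{algo}
Start with $\mathsf r=0$.
\begin{enumerate}
\item Run \eqref{eq:iter} from $\theta_0$ with step-size $\gamma^{(\mathsf r)}$ and batch sizes $N_1,N_2,\dots$
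\item If an iterate falls outside $\M_+$, increase $\mathsf r$ by one and return to (1).
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:restart}
If $\gamma^{(0)}\le\ell_\star^2$ and $N_k/\log k\to\infty$, then with probability one Algorithm~\ref{algo} restarts finitely many times and its last run converges to $\hth$.
\end{corollary}
\begin{proof}See Section~\ref{pf:restart}.\end{proof}

\section{Lower bounds on the batch size}\label{sec:lower}

The quantity $\gamma\fro S^2$ is an obstruction on every instance, even if the algorithm is started at the solution.

\begin{theorem}\label{thm:lower}
Let $S$, $\lambda$ and $\alpha$ be arbitrary. Take $\theta_0=\hth$, $\gamma_k\equiv\gamma\le\ell_\star^2$ and $N_k\equiv N$. If
\[
N\le\frac{\gamma\fro S^2}{64\log(ep)},
\]
then with probability one the process leaves $\M_+$ within $p/(2N)$ iterations. When $S=I$, the same holds for all $N\le\gamma p/64$.
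\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

For comparison, let $\theta_0=\hth$ and $\alpha=1$. Lemma~\ref{lem:sol} gives $\ell=\ell_\star$ and $\gamma K^2\le8(\gamma\fro S^2+\log(ep))$. By \eqref{eq:main}, a batch of order $\gamma\fro S^2+\log(ep/\delta)$ survives $p$ iterations with probability at least $1-\delta$. So the critical batch size of \textsc{Glasso} is $1+\gamma\fro S^2$, up to a factor of order $\log(ep)$. For $\alpha=0$, $S=I$ and $\lambda\le1$ we have $K^2\le16p$, and the requirement $N\ge10^6\gamma K^2$ is optimal up to a constant factor.

The next result addresses three other features of Theorem~\ref{thm:main}: the exponent, the growth condition and the step-size.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[(a)]
\item Let $S=\theta_0=I$ and $\lambda\le1/p$, so that $1/2\le\ell\le1$. If $\gamma_k\equiv\gamma\le\ell^2$ and $N_k\equiv N$, then $\PP\big[\tau\le\lceil2/\gamma\rceil\big]\ge4^{-3N/\gamma}$.
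\item On any instance, suppose that $\{\gamma_k\}$ is bounded, that $N_k/\gamma_k$ is nondecreasing, and that $N_k/(\gamma_k\log k)$ does not tend to infinity. Then the probability that the process stays in $\M_+$ and converges to $\hth$ is zero.
\item Let $\alpha=1$, $\lambda=1/2$, and let every entry of $S$ equal $1/2$. Then $\hth=I$. If $\theta_0=I$, $\gamma_1\le1$ and $N_1\le\gamma_1^2(p-1)^2/900$, then $\PP[\theta_1\in\M_+]\le7200\,p/(p-1)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:prop}.\end{proof}

A local analysis suggests the larger step-size $\lmin(\hth)^2$. Part (c) shows that with this choice order $p^2$ draws can be necessary, even when $\hth$ is the identity. Theorem~\ref{thm:main} therefore cannot be extended to that step-size.

\section{Special Case: the Graphical Lasso on a correlation matrix}\label{sec:corr}

For standardized variables and fixed $\lambda$, the dimension appears explicitly in the batch size only through a logarithm.

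\begin{corollary}\label{cor:corr}
Suppose that $S$ has unit diagonal, $\alpha=1$ and $\lambda\le1$. Take $\theta_0=I$ and $\gamma=(\|S\|_2+\lambda p)^{-2}$. Let $\delta\in(0,1)$ and $\varepsilon\in(0,\hpsi]$, and let $k$ satisfy \eqref{eq:k}. Then \eqref{eq:uncond} holds for every constant batch size
\[
N\ge2\cdot10^6\Big(\frac1\lambda+\log\frac{2epk}{\delta}\Big)+\frac{360\,\hpsi^2}{\delta\lambda^2\varepsilon^2}.
\]
The first term alone keeps $\theta_1,\dots,\theta_k$ in $\M_+$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Since $\|S\|_2\ge1$, we have $\ell=\ell_\star=1/\mu$ and $\gamma=\ell^2$. Both $\fro S^2$ and $\fro I^2$ are at most $p\|S\|_2$, while $\mu^2\ge4\lambda p\|S\|_2$. Hence $\gamma K^2\le2/\lambda+2\log(ep)$. By Lemma~\ref{lem:sol}, $\hat t\le2p$, so $\gamma\hat t^{\,2}\le4/\lambda^2$. Thus \eqref{eq:N} holds. The last claim follows from \eqref{eq:main}.
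\end{proof}

Here $\varepsilon$ is an absolute error in Frobenius norm, summed over all $p^2$ entries. In the same setting, the results of \citet{AMC15} call for order $p^2\log p$ draws to keep the iterates in $\M_+$, and at least order $p^2\hpsi^2/\varepsilon^2$ to bring their limiting mean squared error bound down to $\varepsilon^2$.

\section{Proofs}\label{sec:proofs}

We use Ville's inequality several times: a nonnegative supermartingale $\{M_k\}$ satisfies $\PP[\sup_kM_k\ge a]\le\PE[M_0]/a$ for all $a>0$.

\subsection{Proof of Lemma~\ref{lem:sol}}\label{pf:sol}
\begin{proof}
By \eqref{eq:kkt}, the matrix
\begin{equation}\label{eq:B}
B\eqdef S+\lambda_1\hat Z=\hth^{-1}-\lambda_2\hth
\end{equation}
has the same eigenvectors as $\hth$, and an eigenvalue $x$ of $\hth$ corresponds to the eigenvalue $\nu=1/x-\lambda_2x$ of $B$. From $\nu\le\|B\|_2\le\mu$ we get $x\ge\ell_\star$.

Either $1/x\le\sqrt{\lambda_2}$ or $\lambda_2x\le\sqrt{\lambda_2}$. In both cases $1/x\le|\nu|+\sqrt{\lambda_2}$. Hence $\fro{\hat W}\le\fro B+\sqrt{\lambda_2p}$, which gives the second bound.

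The trace of \eqref{eq:kkt} is $\hat t=\Tr(S)+\lambda_1p+\lambda_2\Tr(\hth)$. The inner product of \eqref{eq:kkt} with $\hth$ gives $\lambda_2\fro{\hth}^2\le p$. Thus $\lambda_2\Tr(\hth)\le\lambda_2\sqrt p\,\fro{\hth}\le\sqrt{\lambda_2}\,p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}
\begin{proof}
We adapt the Gaussian smoothing method of \citet{AC11} and \citet{Ol16} to a dependent sequence. The claim is empty if $\tau\le j$, so we work conditionally on $\F_j$, on the event $\{\tau>j\}$. Set
\[
\beta=\beta_{j+1},\qquad H=9K^2,\qquad b=\frac{\beta}{15000H},\qquad L=10^{-4}\ell^2\beta .
\]
For $j<i\le\tau$ we have $N_i/\gamma_i\ge\beta$. Also $\theta_j,\theta_{i-1}\in\D$, so that
\begin{equation}\label{eq:cs}
\Tr(W_jW_{i-1})\le\fro{W_j}\fro{W_{i-1}}\le H .
\end{equation}
Note that $\{i\le\tau\}\in\F_{i-1}$.

\medskip\noindent\textbf{First Part: two supermartingales.}
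For $y\ge0$ let $\varphi(y)=\frac\beta2\log(1+2by/\beta)$. This expression increases with $y$, and also with $\beta$ when $b$ is held fixed. Moreover $\varphi(y)\ge by-b^2y^2/\beta$. For $v\in\mathbb R^p$, the Laplace transform of the $\chi^2$ distribution gives, on $\{i\le\tau\}$,
\[
\PE\big[e^{-b\gamma_iv'\Sigma_iv}\mid\F_{i-1}\big]=\Big(1+\frac{2b\gamma_i\,v'W_{i-1}v}{N_i}\Big)^{-N_i/2}\le e^{-\gamma_i\varphi(v'W_{i-1}v)} .
\]
Therefore
\[
M_k(v)\eqdef\exp\Big(\sum_{i=j+1}^{k\wedge\tau}\gamma_i\big[\varphi(v'W_{i-1}v)-b\,v'\Sigma_iv\big]\Big),\qquad k\ge j,
\]
is a supermartingale started at $1$. Let $\pi_a$ be the law $\Nor(a,W_j)$. By Tonelli's theorem, $\int M_k\,\mathrm d\pi_0$ is also a supermartingale. With probability at least $1-e^{-L}$ it never exceeds $e^L$. The relative entropy of $\pi_a$ with respect to $\pi_0$ is $a'\theta_ja/2$, so on that event Jensen's inequality gives
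\begin{equation}\label{eq:pac}
\int\log M_k\,\mathrm d\pi_a\le L+\tfrac12a'\theta_ja\qquad\text{for all }k\ge j\text{ and all }a\in\mathbb R^p .
\end{equation}

Next, on $\{i\le\tau\}$, let $c_1,\dots,c_p$ be the eigenvalues of $W_{i-1}^{1/2}W_jW_{i-1}^{1/2}$. They are positive and sum to at most $H$ by \eqref{eq:cs}, so $2b\gamma_ic_m/N_i\le2bH/\beta\le1/2$. Since $-\log(1-y)\le2y$ on $[0,1/2]$,
\[
\PE\big[e^{b\gamma_i\Tr(W_j\Sigma_i)}\mid\F_{i-1}\big]=\prod_{m=1}^p\Big(1-\frac{2b\gamma_ic_m}{N_i}\Big)^{-N_i/2}\le e^{2b\gamma_iH}.
\]
By Ville's inequality again, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:trace}
b\sum_{i=j+1}^k\gamma_i\Tr(W_j\Sigma_i)\le L+2bH\sum_{i=j+1}^k\gamma_i\qquad\text{for all }j<k\le\tau .
\end{equation}
It remains to deduce \eqref{eq:key} from \eqref{eq:pac} and \eqref{eq:trace}.

\medskip\noindent\textbf{Second Part: removing the smoothing.}
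Fix a unit vector $u$ and $x\ge\ell$. Take $a=su$ with $s^2=48Hx$. Then
\begin{equation}\label{eq:smooth1}
\int v'\Sigma_iv\,\pi_a(\mathrm dv)=s^2u'\Sigma_iu+\Tr(W_j\Sigma_i).
\end{equation}
For $j<i\le\tau$ put $q_i=u'W_{i-1}u$ and $\bar q_i=\min(q_i,2/x)$. By the Cauchy--Schwarz inequality,
\[
v'W_{i-1}v\ge\frac{(u'W_{i-1}v)^2}{q_i}\ge Y^2,\qquad\text{where }Y\eqdef\frac{\sqrt{\bar q_i}}{q_i}\,u'W_{i-1}v .
\]
Under $\pi_a$ the variable $Y$ is Gaussian. Its squared mean is $s^2\bar q_i\le96H$. Its variance is at most $u'W_{i-1}W_jW_{i-1}u/q_i\le\|W_{i-1}^{1/2}W_jW_{i-1}^{1/2}\|_2\le H$. Hence its second moment lies between $s^2\bar q_i$ and $97H$, and its fourth moment is at most $3(97H)^2$. It follows that
\begin{equation}\label{eq:smooth2}
\int\varphi(v'W_{i-1}v)\,\pi_a(\mathrm dv)\ge\int\varphi(Y^2)\,\mathrm d\pi_a\ge bs^2\bar q_i-\frac{3b^2(97H)^2}{\beta}.
\end{equation}
We insert \eqref{eq:trace}--\eqref{eq:smooth2} into \eqref{eq:pac} and divide by $bs^2$:
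\[
\sum_{i=j+1}^k\gamma_iu'\Sigma_iu\ge\sum_{i=j+1}^k\gamma_i\Big(\bar q_i-\frac{2H}{s^2}-\frac{3b(97H)^2}{\beta s^2}\Big)-\frac{u'\theta_ju}{2b}-\frac{2L}{bs^2}.
\]
Our choices of $b$, $s$ and $L$ give
\begin{gather*}
\frac{2H}{s^2}=\frac1{24x},\qquad \frac{3b(97H)^2}{\beta s^2}=\frac{28227}{720000\,x}\le\frac1{24x},\\
\frac1{2b}=\frac{67500K^2}{\beta}\le\frac1{12},\qquad \frac{2L}{bs^2}=\frac{\ell^2}{16x}\le\frac x{12}.
\end{gather*}
Finally, $q_i\ge1/(u'\theta_{i-1}u)\ge2/x-u'\theta_{i-1}u/x^2$. The last expression is below $2/x$, so it also bounds $\bar q_i$ from below. As $u$ was arbitrary, \eqref{eq:key} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
\textbf{First Part: a level for each eigenvalue.}
For $1\le m\le p$, let $\bar d_m$ and $\bar w_m$ be the averages of the $m$ largest eigenvalues of $S$ and of $\theta_0^{-1}$. Put $a_m=\bar d_m+\lambda_1p/\sqrt m$, and let $\xi_m$ be the positive root of $\lambda_2\xi^2+a_m\xi=1$. Define
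\[
x_m\eqdef\min\{\xi_m,\,1/\bar w_m\}.
\]
Since $a_m\le\mu$, we have $\xi_m\ge\ell_\star$, and hence $x_m\ge\ell$. Also $1/\xi_m=a_m+\lambda_2\xi_m\le a_m+\sqrt{\lambda_2}$, so
\[
1/x_m\le\bar d_m+\bar w_m+\lambda_1p/\sqrt m+\sqrt{\lambda_2}.
\]
Hardy's inequality states that the sequence of running averages of a sequence has at most twice its Euclidean norm. Together with $\sum_{m\le p}1/m\le\log(ep)$, it gives
\begin{equation}\label{eq:hardy}
\Big(\sum_{m=1}^px_m^{-2}\Big)^{1/2}\le2\fro S+2\fro{\theta_0^{-1}}+\lambda_1p\sqrt{\log(ep)}+\sqrt{\lambda_2p}\le2K .
\end{equation}

Let $P$ be an orthogonal projection of rank $m$. By Ky Fan's principle, $\Tr(PA)$ lies between the sum of the $m$ smallest and the sum of the $m$ largest eigenvalues of $A\in\M$. We also have $\Tr(PZ_i)\le\sqrt m\,p$. Using the inequality between arithmetic and harmonic means for the second claim, we obtain
\begin{equation}\label{eq:kyfan}
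\frac1m\Tr\big(P(S+\lambda_1Z_i)\big)\le a_m\le\frac1{x_m}-\lambda_2x_m,\qquad \frac1m\Tr(P\theta_0)\ge\frac1{\bar w_m}\ge x_m .
\end{equation}

\medskip\noindent\textbf{Second Part: proof of \eqref{eq:main}.}
Suppose that the conclusion of Lemma~\ref{lem:key} holds for $j=0,\dots,n-1$. By a union bound, it is enough to show that $\tau>n$ in this case. Assume on the contrary that $\tau=k\le n$.

Fix $m$, and let $P$ project onto the span of $m$ orthonormal eigenvectors belonging to the $m$ smallest eigenvalues of $\theta_k$. This $P$ depends on the whole path, which is harmless because \eqref{eq:key} is a matrix inequality. Write
\[
y_i=\tfrac1m\Tr(P\theta_i),\qquad x=x_m,\qquad \tilde x=\tfrac{11}{12}x .
\]
We claim that $y_k\ge\frac23x$. We may assume that $y_k<\tilde x$. Since $y_0\ge x$, there is a last index $j<k$ with $y_j\ge\tilde x$. For $j<i\le k$ we have $y_i<\tilde x<x$, so \eqref{eq:step} and \eqref{eq:kyfan} give
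\begin{equation}\label{eq:y}
y_i\ge y_{i-1}+\gamma_i\Big(\frac1m\Tr(P\Sigma_i)-\frac1x\Big).
\end{equation}
Recall that $\gamma_i\le\ell^2\le x^2$. The case $i=j+1$ of \eqref{eq:y} then shows that $y_j\le y_{j+1}+x\le2x$. Summing \eqref{eq:y} and applying \eqref{eq:key}, we get
\[
y_k\ge y_j+\sum_{i=j+1}^k\frac{\gamma_i}{x^2}\big(\tilde x-y_{i-1}\big)-\frac{y_j+x}{12}.
\]
The term $i=j+1$ of the sum is at least $\tilde x-y_j$, and the other terms are positive. Thus $y_k\ge\tilde x-x/4=\frac23x$, as claimed.

The $m$-th smallest eigenvalue of $\theta_k$ is at least $y_k$, hence at least $\frac23x_m$, and this holds for every $m$. So $\lmin(\theta_k)\ge\frac23\ell$, and \eqref{eq:hardy} gives $\fro{\theta_k^{-1}}\le3K$. Thus $\theta_k\in\D$, which contradicts $\tau=k$.

\medskip\noindent\textbf{Third Part: convergence.}
Fix $\varepsilon\in(0,\hpsi]$. We first show that the process returns infinitely often to the ball of radius $\varepsilon$ around $\hth$. On $\{\tau\ge i,\ r_{i-1}\ge\varepsilon\}$, Lemma~\ref{lem:drift} gives
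\[
\PE[r_i^2\mid\F_{i-1}]\le r_{i-1}^2-\gamma_i\Big(\frac{\varepsilon^2}{6\hpsi^2}-\frac{4\hat t^{\,2}}{\beta_i}\Big).
\]
For large $j$, the term in parentheses is at least $\varepsilon^2/(12\hpsi^2)$ for all $i>j$. Let $\sigma_j=\inf\{i\ge j:r_i<\varepsilon\}$. By optional stopping, on $\{\tau>j\}$,
\[
\PE\big[\Gamma_{\sigma_j\wedge\tau}-\Gamma_j\mid\F_j\big]\le12\hpsi^2r_j^2/\varepsilon^2<\infty .
\]
Since $\Gamma_\infty=\infty$, almost surely on $\{\tau=\infty\}$ we have $r_i<\varepsilon$ for infinitely many $i$.

We now bound the excursions from the ball. Put
\[
T=3K\sqrt p,\qquad h=\frac{\varepsilon}{8\hpsi^2},\qquad b_j=\frac{h\beta_{j+1}}{68T^2},
\]
and take $j$ so large that $b_j\varepsilon\ge1$. Every $\theta\in\D$ has $\Tr(\theta^{-1})\le T$. We also have $\gamma_ih\le\varepsilon/8$ and $h\le1/\hpsi\le\hat t\le T$. For $i>j$ it follows that $4b_jT\gamma_i/N_i\le h/(17T)\le1$. Lemmas~\ref{lem:det} and~\ref{lem:mom} then give, on $\{\tau\ge i\}$,
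\[
\PE[\cosh(b_jr_i)\mid\F_{i-1}]\le e^{b_j\gamma_ih/2}\times
\begin{cases}\cosh\big(b_j(r_{i-1}-\gamma_ih)\big)&\text{if }r_{i-1}\ge\varepsilon,\\ \cosh(b_j\varepsilon)&\text{if }r_{i-1}<\varepsilon.\end{cases}
\]
The slope of $\log\cosh$ exceeds $1/2$ on $[7/8,\infty)$. So the right side is at most $\cosh(b_jr_{i-1})$ in the first case. It is at most $e^{17b_j\varepsilon/16}$ in the second.

Let $A_j$ be the event that $\tau>j$, $r_j<\varepsilon$, and $r_i\ge2\varepsilon$ for some $i$ with $j<i\le\sigma_{j+1}\wedge\tau$. On $\{\tau>j,\,r_j<\varepsilon\}$, the sequence $\cosh(b_jr_{i\wedge\sigma_{j+1}\wedge\tau})$, $i\ge j+1$, is a supermartingale. By Ville's inequality,
\[
\PP[A_j]\le\frac{e^{17b_j\varepsilon/16}}{\cosh(2b_j\varepsilon)}\le2e^{-b_j\varepsilon/2}.
\]
These bounds are summable because $\beta_j/\log j\to\infty$, so almost surely only finitely many $A_j$ occur. Combined with the recurrence proved above, this gives $\limsup_kr_k\le2\varepsilon$ almost surely on $\{\tau=\infty\}$. We conclude by letting $\varepsilon\to0$ along a sequence.
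\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}
\begin{proof}
For (a), Lemma~\ref{lem:drift} gives
\[
\PE\big[\one_{\{\tau_\psi>i\}}r_i^2\big]\le\PE\big[\one_{\{\tau_\psi>i-1\}}r_i^2\big]\le\rho_i\,\PE\big[\one_{\{\tau_\psi>i-1\}}r_{i-1}^2\big]+4\hat t^{\,2}\gamma_i^2/N_i .
\]
Since $\gamma_i\le\ell^2\le\psi\hpsi$, the factors $\rho_i$ are positive, and we can iterate.

For (b), we compare $r_i$ with a deterministic radius that shrinks to $\varepsilon$ at time $k$. Let $\kappa(r)=1/(3\hpsi(\hpsi+r))$. For $v\ge0$, define $\varrho(v)\ge\varepsilon$ by
\begin{equation}\label{eq:rho}
v=12\hpsi^2\log\frac{\varrho(v)}\varepsilon+12\hpsi\big(\varrho(v)-\varepsilon\big).
\end{equation}
Then $\varrho(0)=\varepsilon$ and $\mathrm d\varrho/\mathrm dv=\kappa(\varrho)\varrho/4\le1/(12\hpsi)$. Put $R_i=\varrho(\Gamma_k-\Gamma_i)$ for $0\le i\le k$. Since $\gamma_i\le\hpsi^2$, we have $R_i\le R_{i-1}\le R_i+\hpsi$, and so $\kappa(R_i)\le2\kappa(R_{i-1})$. Therefore
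\begin{equation}\label{eq:ratio}
\frac{R_{i-1}^2}{R_i^2}\le e^{\gamma_i\kappa(R_i)/2}\le\min\Big\{e^{1/6},\ \frac1{1-\gamma_i\kappa(R_{i-1})}\Big\}.
\end{equation}
Let $U_i=\one_{\{\tau>i\}}\min(r_i^2/R_i^2,1)$. We claim that
\[
\PE[U_i\mid\F_{i-1}]\le U_{i-1}+\frac{4\hat t^{\,2}\gamma_i^2}{N_iR_i^2}.
\]
If $\tau\le i-1$, then $U_i=0$. If $\tau\ge i$ and $r_{i-1}\ge R_{i-1}$, then $U_i\le1=U_{i-1}$. In the remaining case $\kappa(r_{i-1})\ge\kappa(R_{i-1})$, and the claim follows from Lemma~\ref{lem:drift} and \eqref{eq:ratio}. As $R_k=\varepsilon$, we obtain
\begin{equation}\label{eq:U}
\PP[\tau>k,\ r_k>\varepsilon]\le\PE[U_k]\le\frac{r_0^2}{R_0^2}+4\hat t^{\,2}\sum_{i=1}^k\frac{\gamma_i^2}{N_iR_i^2}.
\end{equation}

From \eqref{eq:rho} and $\log y\le y$ we get $v\le12\hpsi^2\log(\hpsi/\varepsilon)+24\hpsi\varrho(v)$. Hence $R_i\ge\Lambda/(24\hpsi)$ for $0\le i\le j$, and these indices contribute the second term of \eqref{eq:rate}. For $i>j$ we use $\gamma_i/N_i\le1/\beta_{j+1}$ and, by \eqref{eq:ratio},
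\[
\sum_{i=j+1}^k\frac{\gamma_i}{R_i^2}\le e^{1/6}\int_0^\infty\frac{\mathrm dv}{\varrho(v)^2}
=e^{1/6}\int_\varepsilon^\infty\frac{12\hpsi(\hpsi+\varrho)}{\varrho^3}\,\mathrm d\varrho\le18\,e^{1/6}\,\frac{\hpsi^2}{\varepsilon^2}.
\]
Since $72e^{1/6}<90$, the bound \eqref{eq:rate} follows from \eqref{eq:U}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:restart}}\label{pf:restart}
\begin{proof}
The sequence $\underline N_k=\inf_{i\ge k}N_i$ is nondecreasing, is at least $1$, and satisfies $\underline N_k/\log k\to\infty$. For large $\mathsf r$, run number $\mathsf r$ satisfies Assumption H with $\beta_k=\underline N_k/\gamma^{(\mathsf r)}$. By \eqref{eq:main} and dominated convergence, the probability that this run is started and then abandoned tends to zero as $\mathsf r\to\infty$. So the number of restarts is almost surely finite.

Now fix a run, with step-size $\gamma=x^2$, where $0<x\le\ell_\star$. We can write $\Sigma_k=W_{k-1}^{1/2}G_kW_{k-1}^{1/2}$, where $G_k$ is the second-moment matrix of $N_k$ standard Gaussian vectors. For fixed $p$ and $\eta>0$, Chernoff's bound shows that $\PP[\fro{G_k-I}>\eta]$ decays exponentially in $N_k$. By the Borel--Cantelli lemma, $G_k\to I$ almost surely.

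Suppose that the run never leaves $\M_+$. For large $k$ we have $G_k\succeq(5/6)^2I$, and so $\theta_{k-1}+\gamma\Sigma_k\succeq\theta_{k-1}+(5x/6)^2\theta_{k-1}^{-1}\succeq\frac53xI$. By \eqref{eq:step} and $\mu x\le1-\lambda_2x^2$,
\[
(1+\lambda_2x^2)\lmin(\theta_k)\ge\tfrac53x-\mu x^2\ge\tfrac23x(1+\lambda_2x^2).
\]
Thus $\lmin(\theta_k)\ge\frac23x$ for large $k$. In particular $\{W_k\}$ is bounded, and $\fro{\Sigma_k-W_{k-1}}\to0$. Lemma~\ref{lem:det}(c,d) now applies. For each $\varepsilon\in(0,\hpsi]$ it gives
\[
r_k\le\max\big\{\varepsilon,\ r_{k-1}-\gamma\varepsilon/(8\hpsi^2)\big\}+o(1).
\]
Hence $\limsup_kr_k\le\varepsilon$ for each such $\varepsilon$, and $r_k\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of the matrix $B$ in \eqref{eq:B}. We first find $m$ such that
\begin{equation}\label{eq:m}
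\nu_m>0\qquad\text{and}\qquad\gamma m\nu_m^2\ge32N .
\end{equation}
If $S=I$, then $\hth$ is a multiple of $I$ and $B=(1+\lambda_1)I$, so $m=p$ works. In general, $N\ge1$ and $1/\gamma\ge\mu^2\ge\lambda_1^2p^2$, so the hypothesis implies $\fro S\ge8\lambda_1p$. The positive part $B_+$ is the projection of $B$ on the positive semidefinite cone. This projection is nonexpansive and fixes $S$. Hence $\fro{B_+}\ge\fro S-\lambda_1p\ge\frac78\fro S$, and
\[
\tfrac12\fro S^2\le\sum_{m=1}^p(\nu_m)_+^2\le\log(ep)\,\max_m\,m(\nu_m)_+^2 .
\]
This proves \eqref{eq:m}.

Let $n=\lceil2/(\gamma\nu_m^2)\rceil$. Since $\gamma\nu_m^2\le\gamma\mu^2\le1$, we have $nN\le3N/(\gamma\nu_m^2)\le m/2$. Suppose that $\theta_1,\dots,\theta_n\in\M_+$. Let $E$ be the span of orthonormal eigenvectors of $B$ for $\nu_1,\dots,\nu_m$. The vectors of $E$ that are orthogonal to all $nN$ draws form a subspace of dimension $m'\ge m/2$. Let $P$ project onto it, and put $y_i=\Tr(P\theta_i)/m'$.

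By \eqref{eq:B}, the eigenvalues of $\hth$ on $E$ are at most $1/\nu_m$, so $y_0\le1/\nu_m$. For $1\le i\le n$ we have $\Tr(P\Sigma_i)=0$ and
\[
\frac1{m'}\Tr\big(P(S+\lambda_1Z_i)\big)=\frac1{m'}\Tr\big(P(B+\lambda_1(Z_i-\hat Z))\big)\ge\nu_m-\frac{2\lambda_1p}{\sqrt{m'}}\ge\frac{\nu_m}2 .
\]
The last step uses $m\nu_m^2\ge32/\gamma\ge32\lambda_1^2p^2$. Since $y_i>0$, equation \eqref{eq:step} gives $y_i\le y_{i-1}-\gamma\nu_m/2$. Hence $y_n\le0$, a contradiction. So the process leaves $\M_+$ by time $n\le p/(2N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:prop}
\begin{proof}
(a) Here $1\le\mu\le\mu+\lambda_2\le2$, which gives $1/2\le\ell\le1$. On $\{\tau\ge k\}$ we have $(W_{k-1})_{11}\le3$. The first coordinate of each draw then has square at most $1/2$ with probability at least $\PP[\chi_1^2\le1/6]>1/4$. Let $n=\lceil2/\gamma\rceil\le3/\gamma$. With probability at least $4^{-nN}$, we have $(\Sigma_k)_{11}\le1/2$ for all $k\le n\wedge\tau$. If $\tau>n$ on this event, then $(Z_k)_{11}=1$ for $k\le n$, and by \eqref{eq:step} the entry $(\theta_k)_{11}$ drops by at least $\gamma/2$ at each step. So $(\theta_n)_{11}\le0$, which is impossible. Thus $\tau\le n$ on the event.

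\medskip
(b) Put $\beta_k=N_k/\gamma_k$ and $X_k=N_k(\Sigma_k)_{11}/(W_{k-1})_{11}$. Given the past, $X_k$ has law $\chi^2_{N_k}$. If the process stops, we continue the sequence with fresh variables having these laws. The $X_k$ are then independent. If $\theta_k\to\hth$, the $(1,1)$ entries of \eqref{eq:kkt} and \eqref{eq:step} give
\[
(\theta_k-\theta_{k-1})_{11}=(W_{k-1})_{11}\,\frac{X_k-N_k}{\beta_k}+o(1),
\]
and so $(X_k-N_k)/\beta_k\to0$.

On the other hand, there is a constant $c_0>0$ such that for all $N\ge1$ and $y\ge0$,
\[
\PP[\chi^2_N\ge N+y]\ge\PP[\chi^2_{N-1}\ge N-1]\;\PP[\chi^2_1\ge1+y]\ge c_0e^{-y}.
\]
Indeed, the first factor is positive and tends to $1/2$ as $N\to\infty$. By hypothesis, there is $C>0$ such that $\beta_k\le C\log k$ for infinitely many $k$. For such $k$, monotonicity gives $\sum_{i\le k}e^{-\beta_i/(2C)}\ge\sqrt k$. By the second Borel--Cantelli lemma, almost surely $X_k-N_k\ge\beta_k/(2C)$ infinitely often. Convergence therefore has probability zero.

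\medskip
(c) Let $\mathbf e$ be the vector of ones. Equation \eqref{eq:kkt} holds with $\hth=I$ and $\hat Z=2I-\mathbf e\mathbf e'$. Drop the subscript $1$ from $\gamma_1$, $N_1$ and $\Sigma_1$. Soft thresholding at level $\gamma/2$ gives
\[
(\theta_1)_{ii}=1+\gamma(\Sigma_{ii}-1),\qquad(\theta_1)_{ij}=\gamma\big[(\Sigma_{ij}-1)_++\min(\Sigma_{ij},0)\big]\quad(i\ne j).
\]
For $i\ne j$, $N\Sigma_{ij}$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^N$. Such a vector has expected length at least $\sqrt{2N/\pi}$. So $\Sigma_{ij}$ has a symmetric law, with $\PE\Sigma_{ij}^2=1/N$ and $\PE|\Sigma_{ij}|\ge2/(\pi\sqrt N)$. Using $(y-1)_+\le y^2/4$, we get
\[
\PE(\theta_1)_{ij}\le\gamma\Big(\frac1{4N}-\frac1{\pi\sqrt N}\Big)\le-\frac{\gamma}{15\sqrt N}.
\]
Let $Q=\mathbf e'\theta_1\mathbf e/p$. The hypothesis on $N$ gives
\[
\PE Q\le1-\frac{\gamma(p-1)}{15\sqrt N}\le-\frac{\gamma(p-1)}{30\sqrt N}.
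\]
Each entry of $\theta_1$ has variance at most $2\gamma^2/N$, and two entries with no index in common are independent. At most $4p^3$ ordered pairs of entries share an index, so $\operatorname{Var}Q\le8p\gamma^2/N$. Since $\theta_1\in\M_+$ forces $Q>0$, Chebyshev's inequality completes the proof.
\end{proof}

\appendix

\section{Related Work and Techniques}

For \textsc{Glasso}, \citet{GRRMW12} showed that the deterministic proximal gradient map with $\gamma\le\ell_\star^2$ preserves the bound $\theta\succeq\ell_\star I$. \citet{AMC15} extended this to Problem~\eqref{eq:prob} and treated \eqref{eq:iter} as a small perturbation of that map. From these two papers we take the idea of viewing $\lambda_1Z_k$ in \eqref{eq:step} as an arbitrary matrix with bounded entries. We know of no later improvement of \eqref{eq:old}. \citet{AMC15} also propose a variant that reuses old draws, which we do not study.

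General results on stochastic proximal gradient methods \citep{RVV14,AFM17,Ma26} assume that the loss is smooth, so they do not address whether \eqref{eq:iter} is well defined. In that setting, \citet{AFM17} obtain convergence when $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2/N_k<\infty$. For stable iterates and light-tailed noise, it is classical that square summability can be relaxed to $\gamma_k\log k\to0$ \citep{Be99}. The growth condition in Theorem~\ref{thm:main} is of this type, and the main novelty of that theorem is the stability bound \eqref{eq:main}.

Positive definiteness is also an issue in Gaussian variational inference. There it is enforced by changing the update, through a correction term \citep{LSK20}, a proximal step on the entropy \citep{DGG23}, or a projection \citep{DGG23,GHF26}. We leave the update unchanged.

The smoothing argument behind Lemma~\ref{lem:key}, often called the PAC-Bayesian method, was applied to sums of independent positive semidefinite matrices by \citet{AC11} and \citet{Ol16}. \citet{Zh21} gave dimension-free versions. Combining the method with Ville's inequality is also standard; see \citet{CWR23}. What is specific to our argument is the smoothing covariance $\theta_j^{-1}$, the resulting bound at all scales $x$, and its use to control the whole spectrum of the iterates.

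\section{Technical Lemmas}

\begin{lemma}\label{lem:det}
For $\theta\in\M_+$ and $\gamma>0$, put $W=\theta^{-1}$, $\Delta=\theta-\hth$, $r=\fro\Delta$, $V=\pscal{\hat W-W}{\Delta}$ and $D=\Delta+\gamma(W-\hat W)$.
\begin{enumerate}[(a)]
\item $V\ge r^2/(\hpsi\lmax(\theta))\ge r^2/(\hpsi(\hpsi+r))$.
\item $(\Tr(W)-\hat t)^2\le V\fro W\fro{\hat W}$.
\item If $\gamma\le\frac32\lmin(\theta)\lmin(\hth)$, then $\fro D^2\le r^2-\gamma V/2$. If in addition $0<\varepsilon\le\min(r,\hpsi)$, then $\fro D\le r-\gamma\varepsilon/(8\hpsi^2)$.
\item For all $\Sigma\in\M$, $\fro{\Prox_\gamma(\theta-\gamma(S-\Sigma))-\hth}\le\fro{D+\gamma(\Sigma-W)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=W^{1/2}\Delta\hat W^{1/2}$. Then $\hat W-W=W\Delta\hat W=W^{1/2}A\hat W^{1/2}$ and $V=\fro A^2$. Part (a) follows from $\Delta=\theta^{1/2}A\hth^{1/2}$ and $\lmax(\theta)\le\hpsi+r$.

For (b), the Cauchy--Schwarz inequality gives $\Tr(A\hat W^{1/2}W^{1/2})^2\le V\,\Tr(W\hat W)\le V\fro W\fro{\hat W}$.

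For (c), we have $\gamma\fro{W-\hat W}^2\le\gamma\|W\|_2\|\hat W\|_2V\le\frac32V$. Hence
\[
\fro D^2=r^2-2\gamma V+\gamma^2\fro{W-\hat W}^2\le r^2-\gamma V/2 .
\]
It follows that $\fro D\le r-\gamma V/(4r)$, and (a) gives $V/r\ge\varepsilon/(2\hpsi^2)$.

Part (d) holds because proximal maps are nonexpansive and $\hth=\Prox_\gamma(\hth-\gamma(S-\hat W))$ by \eqref{eq:kkt}.
\end{proof}

The step-size condition in (c) is satisfied whenever $\theta\in\D$ and $\gamma\le\ell^2$.

\begin{lemma}\label{lem:mom}
Let $W\in\M_+$ and $\Sigma=N^{-1}\sum_{i=1}^Nz_iz_i'$, where the $z_i$ are independent with law $\Nor(0,W)$. Then $\PE\fro{\Sigma-W}^2\le2\Tr(W)^2/N$. If $\Tr(W)\le T$, and $b,\gamma>0$ satisfy $4bT\gamma\le N$, then for every $D\in\M$,
\[
\PE\cosh\big(b\fro{D+\gamma(\Sigma-W)}\big)\le\exp\big(34b^2T^2\gamma^2/N\big)\cosh\big(b\fro D\big).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\PE\fro{z_1z_1'-W}^2=\Tr(W)^2+\fro W^2$.

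For the second we use the argument of \citet{Pi94}. The Hessian of $X\mapsto\cosh\fro X$ has norm $\cosh\fro X$. So $\phi(s)=\cosh\fro{X+sY}$ satisfies $\phi''(s)\le\fro Y^2e^{s\fro Y}\phi(0)$ for $s\ge0$. If $X$ is fixed and $Y$ is centered, Taylor's formula gives
\begin{equation}\label{eq:pinelis}
\PE\cosh\fro{X+Y}\le\big(1+\PE[e^{\fro Y}-1-\fro Y]\big)\cosh\fro X .
\end{equation}
Take $Y=(b\gamma/N)(z_iz_i'-W)$. Then $\fro Y\le\eta\zeta$, where $\eta=4bT\gamma/N\le1$ and $\zeta=(z_i'z_i+T)/(4T)$. We have $\PE e^\zeta=e^{1/4}\det(I-W/(2T))^{-1/2}\le e^{3/4}$. Comparing power series,
\[
\PE[e^{\fro Y}-1-\fro Y]\le\eta^2\,\PE e^{\zeta}\le34b^2T^2\gamma^2/N^2 .
\]
Now apply \eqref{eq:pinelis} conditionally to each of the $N$ summands in turn.
\end{proof}

\begin{lemma}\label{lem:drift}
Under Assumption H, on the event $\{\tau\ge i\}$,
\[
\PE[r_i^2\mid\F_{i-1}]-\frac{4\hat t^{\,2}\gamma_i^2}{N_i}\le\Big(1-\frac{\gamma_i}{3\hpsi\lmax(\theta_{i-1})}\Big)r_{i-1}^2\le\Big(1-\frac{\gamma_i}{3\hpsi(\hpsi+r_{i-1})}\Big)r_{i-1}^2 .
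\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:det} with $\theta=\theta_{i-1}\in\D$ and $\gamma=\gamma_i$. The matrix $\Sigma_i-W$ is conditionally centered. So parts (c) and (d), with Lemma~\ref{lem:mom}, give
\[
\PE[r_i^2\mid\F_{i-1}]\le r_{i-1}^2-\frac{\gamma_iV}2+\frac{2\gamma_i^2}{N_i}\Tr(W)^2 .
\]
We have $\fro W\le3K$, and $\fro{\hat W}\le K$ by Lemma~\ref{lem:sol}. Part (b) then gives $\Tr(W)^2\le2\hat t^{\,2}+6K^2V$. Since $12K^2\gamma_i/N_i\le1/6$, we obtain
\[
\PE[r_i^2\mid\F_{i-1}]\le r_{i-1}^2-\frac{\gamma_iV}3+\frac{4\hat t^{\,2}\gamma_i^2}{N_i},
\]
and part (a) finishes the proof.
\end{proof}

\end{document}
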